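\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BI}{\mathcal{B}_I}
\setlist[enumerate]{label=(\roman*)}

\title{The Shape of Identified Sets in Dynamic Panel Logit Models with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Dobronyi, Gu, Kim and Russell show that a semidefinite program decides whether a given parameter value lies in the identified set of a dynamic panel logit model. We study the set as a whole in the AR(1) model. With two periods after the initial condition, its shape turns on the sign of state dependence. The part with nonnegative state dependence is convex, whatever the covariates. In contrast, every nonempty compact set of negative numbers, including a Cantor set, is the identified set for state dependence in a model with one bounded covariate of infinite support. With finitely supported covariates, a rank condition, and probabilities bounded away from zero, the convex part can be estimated at the uniform Hausdorff rate $n^{-1/4}$. In a design with two cohorts this rate is optimal, while under negative state dependence no estimator is uniformly consistent. With three periods and $d$ covariates, the identified set can consist of $2^d$ isolated points under either sign. As $d$ grows, computing sharp bounds is then NP-hard in the worst case, and unless $\mathrm{NP}=\mathrm{RP}$ no polynomial-time estimator is accurate on all point-identified designs.
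\end{abstract}

\section{Introduction}

The dynamic logit model with fixed effects is a standard way to separate state dependence from permanent heterogeneity, and in short panels its parameters may be only partially identified (Honor\'e and Tamer, 2006; Chamberlain, 2023). Dobronyi, Gu, Kim and Russell (2026, DGKR hereafter) characterize the identified set through the truncated moment problem. Their result removes the infinite-dimensional nuisance parameter, but it applies to one value of the structural parameters at a time. To recover the whole set they search over a grid, and to prove uniform consistency they impose a minorant condition on the criterion function.

In this paper we ask how far the grid and the minorant condition can be dispensed with. This depends on the shapes that the identified set can take. The cases that DGKR report are encouraging: an interval with $T=2$ periods and no covariates, and at most two points with $T=3$ and a time trend. We find that this regularity extends to general covariates when $T=2$ and the lag coefficient $\beta$ is nonnegative. It fails severely if the sign is reversed or a third period is added.

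Our first result is a classification. With $T=2$, a nonempty compact set is the identified set for $\beta$ under some distribution of the data if and only if it is an interval of positive numbers, the point zero, or an \emph{arbitrary} compact set of negative numbers. Behind the first case is the convexity of the joint identified set on $\{\beta\geq0\}$. The last case needs only one covariate. Its distribution can be fixed in advance, provided that its change over time is bounded, has infinite support, and has an atom at zero. Only the conditional distribution of the fixed effect is chosen.

Our second result is the statistical counterpart of this asymmetry. Suppose $T=2$, the covariates have finite support and satisfy a rank condition, and all probabilities are bounded away from zero. If $\beta\geq 0$ is imposed, a convex set estimator with no tuning parameter converges uniformly at rate $n^{-1/4}$, without any minorant condition. In a design with two cohorts, no estimator converges faster. If instead $\beta$ is restricted to a certain compact interval of negative numbers, no estimator is uniformly consistent in the same design.

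Our third result concerns $T=3$, the panel length in DGKR's application. Under a rank condition on the $d$ covariates, at most $2^d$ points of the identified set share a value of $\beta$. This bound is attained at every $\beta\neq0$. The same construction encodes Boolean satisfiability. Under the exponential time hypothesis, no algorithm for sharp bounds can therefore avoid a worst-case cost that is exponential in $d$. Unless $\mathrm{NP}=\mathrm{RP}$, even a guarantee of point identification does not permit estimation in polynomial time.

The closest earlier work is DGKR and its predecessor, Dobronyi, Gu and Kim (2021), which obtains analytical bounds for $T=2$ from Hankel determinants. We start from the same determinants and observe that their signs are governed by convex functions of the parameters. For $T=3$ we use the moment equalities of Kitazawa (2022) and Honor\'e and Weidner (2025), and the probability ratios of Honor\'e and Kyriazidou (2000). The fact that the equalities have at most two roots in the time trend model is due to Honor\'e and Weidner (2025) and Dobronyi, Gu and Kim (2021). In DGKR's numerical example, the Hankel conditions eliminate the false root. Our construction relies on two roots that both survive.

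In a distribution-free version of the model, Khan, Ponomareva and Tamer (2023) obtain identified sets that are unions of convex polyhedra. Botosaru, Loh and Muris (2026) decide membership in the identified set for a much broader class of models, again one parameter value at a time. The role of minorant conditions in set estimation, and their failure when constraints are tangent, is understood in general terms (Chernozhukov, Hong and Tamer, 2007; Kaido, Molinari and Stoye, 2022). We are not aware of an earlier classification of identified sets, minimax rate for the set of structural parameters, or computational lower bound in the AR(1) logit model.

Section \ref{sec:method} introduces the model and the two inequalities that describe it when $T=2$. Section \ref{sec:general} contains the results on shape, Section \ref{sec:est} those on estimation and computation, and Section \ref{sec:conc} concludes. Proofs are in the Appendix.

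\section{Methodology}\label{sec:method}

\subsection{Main Assumptions}

The researcher observes $Y=(Y_1,\ldots,Y_T)$ and $W=(Y_0,X_1,\ldots,X_T)$, where $Y_t\in\{0,1\}$ and $X_t\in\R^d$. Let $P$ denote their joint distribution and let $\theta=(\beta,\gamma)\in\R^{1+d}$.

\begin{assumption}\label{ass:main}
For $t=1,\ldots,T$,
\[
Y_t=1\{\alpha+\beta Y_{t-1}+X_t^\top\gamma\geq\epsilon_t\}.
\]
The shocks $\epsilon_t$ are i.i.d.\ standard logistic and independent of $(W,\alpha)$. The conditional distribution of $\alpha\in\R$ given $W$ is unrestricted.
\end{assumption}

\begin{definition}
The identified set $\Theta_I(P)$ consists of all $\theta$ that generate $P$ under Assumption \ref{ass:main} for some conditional distribution of $\alpha$. Its projection on the first coordinate is $\BI(P)$, and $\Theta_I^+(P):=\Theta_I(P)\cap\{\beta\geq0\}$.
\end{definition}

This is Definition 2.1 of DGKR.\footnote{Their moment space also allows an atom at $\exp(\alpha)=0$. We keep $\alpha$ real, which is why some of the inequalities below are strict.} We call a value $w$ of $W$ a \emph{cell} and write $p(w)=(p_y)_y$ for its choice probabilities, which are positive under the model. A cell \emph{accepts} $\theta$ if some distribution of $\alpha$ reproduces $p(w)$ at $\theta$. By the measurable selection argument in the proof of DGKR's Theorem 3.1, $\theta\in\Theta_I(P)$ if and only if almost every cell accepts $\theta$. We can therefore build examples by specifying $p(w)$ cell by cell. Any $\theta$ accepted by all cells can serve as the true value.

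\subsection{The AR(1) Model with $T=2$}

Fix a cell and define
\[
\rho:=\frac{p_{01}}{p_{10}},\qquad q_0:=\frac{p_{01}}{p_{00}+p_{01}},\qquad q_1:=\frac{p_{11}}{p_{10}+p_{11}},\qquad \lambda:=\log\frac{p_{00}p_{11}}{p_{01}p_{10}}.
\]
Every $(\rho,q_0,q_1)\in(0,\infty)\times(0,1)^2$ arises from exactly one positive probability vector. Let $\delta:=(x_2-x_1)^\top\gamma-\beta y_0$ and $h_q(u):=\log(1-q+qe^u)$, and set
\begin{equation}\label{eq:g}
g_0(w,\theta):=\delta-\log\rho+h_{q_0}(\beta),\qquad g_1(w,\theta):=\log\rho-\delta+h_{q_1}(-\beta).
\end{equation}
The following result rewrites DGKR's Hankel conditions in terms of these functions.

\begin{theorem}\label{thm:cell}
Let $T=2$. A cell accepts $\theta$ if and only if either
\begin{enumerate}
\item $\beta g_0<0$ and $\beta g_1<0$; or
\item $g_0=g_1=0$ and $\beta\leq\lambda$.
\end{enumerate}
In both cases $\beta\leq\lambda$.
\end{theorem}

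Each $g_j$ is a linear function of $\theta$ plus a strictly convex function of $\beta$. For $\beta>0$ a cell confines $\theta$ to the \emph{inside} of two convex sets. For $\beta<0$ it confines $\theta$ to the \emph{outside} of the same two sets. All of our two-period results come from this reversal.

For constructions it is convenient to write $B:=e^\beta$, $U:=e^{-\beta}$, and
\[
L_0(B):=(1-q_0+q_0B)/\rho,\qquad L_1(U):=\rho(1-q_1+q_1U).
\]
Then
\begin{equation}\label{eq:L}
e^{g_0}=e^{\delta}L_0(B),\qquad e^{g_1}=e^{-\delta}L_1(U).
\end{equation}
Choosing $p(w)$ is the same as choosing two affine functions $L_0,L_1$ with positive coefficients and $L_0(1)L_1(1)=1$.

\begin{example}[Two cohorts]\label{ex:two}
Let $Y_0=0$, and let $(X_1,X_2)$ equal $(0,1)$ or $(1,2)$ with probability $1/2$ each, so that $\delta=\gamma$. One may think of $X_t$ as age. For $u\in[2,5/2]$ put $R:=25u/(u+4)^2<3/2$, and let $(p_{00},p_{01},p_{10},p_{11})$ be proportional to
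\[
(1,4,4,8)\text{ in cohort 1},\qquad (16R,4R,4,1)\text{ in cohort 2}.
\]
Call this distribution $P_u$. Cohort 1 has $\lambda=-\log2$, so it requires $U\geq2$. For such $U$, the two cohorts respectively require
\[
\frac{5}{1+4B}<e^\gamma<\frac{1+2U}{3},\qquad \frac{5R}{4+B}<e^\gamma<\frac{R(4+U)}{5},
\]
where the first interval is replaced by the point $5/3$ when $U=2$. Both sets are nonempty. The upper end of the first exceeds the lower end of the second, since $(4+B)(1+2U)\geq45/2>15R$. The sets therefore meet if and only if $R(U+4)^2>25U$, which gives
\begin{equation}\label{eq:ex}
\BI(P_u)=\{\beta: 2\leq e^{-\beta}<u\}\cup\{\beta:e^{-\beta}>16/u\}.
\end{equation}
This set is disconnected for $u>2$, and one of its components disappears at $u=2$.
\end{example}

\section{General Results}\label{sec:general}

\subsection{Identified Sets with Two Periods}

We begin with the restrictions that every identified set obeys.

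\begin{theorem}\label{thm:convex}
Suppose Assumption \ref{ass:main} holds with $T=2$, any $d$, and any distribution of $W$.
\begin{enumerate}
\item $\Theta_I^+(P)$ is convex. If it is nonempty, its closure is
\[
\mathcal C(P):=\{\theta:\beta\geq0,\ g_0(W,\theta)\leq0\text{ and }g_1(W,\theta)\leq0\text{ a.s.}\}.
\]
\item If $\BI(P)$ contains distinct values $\beta\leq0\leq\beta'$, then it contains $(-\infty,\beta]$.
\end{enumerate}
\end{theorem}

With finitely many cells, part (i) gives the sharp bounds on any linear combination of the parameters under $\beta\geq0$ as the values of two convex programs, with two constraints per cell. No grid is needed. Part (ii) implies that the sign of state dependence is identified whenever $\BI(P)$ is bounded below.

The next result shows that negative state dependence allows any compact set.

\begin{theorem}\label{thm:universal}
Let $T=2$ and $d=1$. Fix any distribution of $W$ under which $X_2-X_1$ is bounded and has infinite support. Fix $M>0$, a compact set $K\subset[-M,0)$, and $\theta_0=(\beta_0,\gamma_0)$ with $\beta_0\in K$. Then there is a conditional distribution of $\alpha$ given $W$ such that the distribution $P$ generated at $\theta_0$ satisfies
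\[
\BI(P)\cap[-M,\infty)=K.
\]
If in addition $X_1=X_2$ with positive probability, it can be chosen so that $\BI(P)=K$.
\end{theorem}

The proof draws a curve in the $(\beta,\gamma)$ plane and covers the gaps of $K$ by intervals. Over each interval, one group of cells forces $\gamma$ above the curve and another forces it below. The difficulty is that the two inequalities of a cell share the same $\rho$. The curve must be chosen so that the inequality that is not being used stays slack over all of $K$.

Together, the two theorems determine which compact sets can occur.

\begin{corollary}\label{cor:class}
A nonempty compact set $K\subset\R$ equals $\BI(P)$ for some $P$ satisfying Assumption \ref{ass:main} with $T=2$ if and only if one of the following holds: $K\subset(-\infty,0)$; $K=\{0\}$; or $K=[a,b]$ with $0<a\leq b$.
\end{corollary}

\subsection{Identified Sets with Three Periods}

A third period adds moment equalities. These make the identified set thin, but they also destroy convexity on $\{\beta>0\}$.

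\begin{theorem}\label{thm:cube}
Let $T=3$.
\begin{enumerate}
\item Suppose Assumption \ref{ass:main} holds and no proper subspace of $\R^d$ contains both $X_2-X_1$ and $X_3-X_2$ almost surely. Then for each $\beta$, at most $2^d$ values of $\gamma$ satisfy $(\beta,\gamma)\in\Theta_I(P)$.
\item For every $\beta_0\neq0$ there is an $\eta>0$ with the following property. For every $d$, some $P$ with $d+1$ covariate paths, each observed with both initial conditions, has
\[
\Theta_I(P)=\{\beta_0\}\times\{-\eta,\eta\}^d.
\]
\end{enumerate}
\end{theorem}

Part (ii) rests on a symmetry. If the choice probabilities in a cell are unchanged when zeros and ones are exchanged, then each accepted parameter value has an accepted mirror image with the same $\beta$. From this we build, for any vector $v$, a cell whose only implication at $\beta_0$ is $v^\top\gamma\in\{-\eta,\eta\}$.

\section{Estimation and Computation}\label{sec:est}

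\subsection{Consistency}

Let $T=2$. Fix $\varepsilon>0$ and a finite support for $W$ on which the vectors $x_2-x_1$ span $\R^d$. Consider distributions with $P(Y=y,W=w)\geq\varepsilon$ for all $(y,w)$. Among these, let $\mathcal P^+$ contain those with $\Theta_I^+(P)\neq\emptyset$, and let $\mathcal P^-$ contain those with
\[
\Theta_I^-(P):=\Theta_I(P)\cap\{-3\leq\beta\leq-1/2\}\neq\emptyset.
\]
Put $\Gamma_P(\theta):=\max_{w,j}g_j(w,\theta)$, and let $\hat\Gamma_n$ be the same function computed from the frequencies in an i.i.d.\ sample of size $n$. Define
\[
\hat\Theta_n:=\{\theta:\beta\geq0,\ \hat\Gamma_n(\theta)\leq\hat t_n\},\qquad \hat t_n:=\max\Big\{0,\ \min_{\theta:\beta\geq0}\hat\Gamma_n(\theta)\Big\},
\]
with $\hat\Theta_n:=\{0\}$ if some frequency is zero. This set is convex and involves no tuning parameter. Below, $d_H$ is the Hausdorff distance and the infima are over all set estimators.

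\begin{theorem}\label{thm:rate}
\begin{enumerate}
\item For every such support and every $\varepsilon$,
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P^+}{\Pr}_P\big(d_H(\hat\Theta_n,\Theta_I^+(P))>An^{-1/4}\big)=0.
\]
\item For the support in Example \ref{ex:two} and $\varepsilon\leq1/100$, there is a $c>0$ such that for every $n$,
\[
\inf_{\tilde\Theta_n}\sup_{P\in\mathcal P^+}{\Pr}_P\big(d_H(\tilde\Theta_n,\Theta_I^+(P))\geq cn^{-1/4}\big)\geq1/4.
\]
\item In the setting of (ii), for every $n$,
\[
\inf_{\tilde\Theta_n}\sup_{P\in\mathcal P^-}{\Pr}_P\big(d_H(\tilde\Theta_n,\Theta_I^-(P))\geq\log2\big)\geq1/2.
\]
\end{enumerate}
\end{theorem}

DGKR's Theorem 4.1 gives uniform Hausdorff consistency under a minorant condition, their Assumption 4.2. In the present setting, parts (i) and (ii) remove that condition when $\beta\geq0$ and supply the worst-case rate. Part (iii) shows that no choice of estimator removes it in general. The obstruction occurs with two cells, with $\beta$ bounded away from zero, and with all probabilities at least $1/100$.

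\subsection{Computation}

DGKR's Algorithm 1 solves a semidefinite program at each point of a grid for $\theta$, so its cost is exponential in $d$. When $T=2$ and there are finitely many cells, a grid for $\gamma$ is unnecessary under either sign, since the conditions in Theorem \ref{thm:cell} are linear in $\gamma$. The situation changes when $T=3$.

We use two results from complexity theory. First, under the exponential time hypothesis (ETH), satisfiability of 3-CNF formulas with $m_1$ variables and $m_2$ clauses cannot be decided in time $2^{o(m_1+m_2)}$ (Impagliazzo, Paturi and Zane, 2001). Second, if a randomized polynomial-time algorithm solves every CNF formula that has exactly one solution, with probability at least $1/2$, then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).

Given $\beta_0$, constants $\eta,\bar x>0$, and a finite list $\Pi$ of positive rational probability vectors, let $\mathcal H$ be the class of distributions $P$ with $T=3$ and any $d$ such that:
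\begin{itemize}
\item $W$ is uniform on at most $6d$ cells, and each covariate path occurs with both initial conditions;
\item the covariates are integers in $[-\bar x,\bar x]$, and $p(w)\in\Pi$ in every cell;
\item $\Theta_I(P)$ is a nonempty subset of $\{\beta_0\}\times\{-\eta,\eta\}^d$.
\end{itemize}
In particular, the model is correctly specified throughout $\mathcal H$.

\begin{theorem}\label{thm:hard}
Let $\beta_0\neq0$ with $e^{\beta_0/2}$ rational. There exist $\eta$, $\bar x$ and $\Pi$ for which the following hold.
\begin{enumerate}
\item Given the table of probabilities of $P\in\mathcal H$, it is NP-hard to decide whether the sharp upper bound on $\gamma_1$ is $\eta$ or $-\eta$. Under ETH, no deterministic algorithm does so in time $2^{o(d)}$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm that draws i.i.d.\ observations from $P$ and runs in time polynomial in $d$ achieves $\|\hat\gamma-\gamma_0\|_\infty<\eta$ with probability at least $2/3$ for every $P\in\mathcal H$ whose identified set is a single point $(\beta_0,\gamma_0)$.
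\end{enumerate}
\end{theorem}

The barrier in part (ii) is not a shortage of data. Since $\Pi$ is finite, $O(d\log d)$ observations reveal $P\in\mathcal H$ with high probability, after which exhaustive search finds $\gamma_0$. The theorem is a worst-case statement. If the cells with $x_2=x_3$ have enough variation in $x_2-x_1$, for instance, the concave conditional likelihood of Honor\'e and Kyriazidou (2000) is available. What the theorem rules out is an efficient method that, like DGKR's, needs no such support condition.

\section{Conclusion}\label{sec:conc}

The moment problem makes it easy to test one parameter value in a dynamic logit model. With two periods and nonnegative state dependence, the whole identified set is convex, so for discrete covariates it can be computed without a grid and estimated uniformly. With negative state dependence, the identified set for $\beta$ can be any compact set of negative numbers, and uniform estimation can be impossible. With three periods, the search over the structural parameters is NP-hard under either sign. General improvements on the grid search and the minorant condition therefore require restrictions on the sign of $\beta$, the covariates, or the heterogeneity. We have not classified the unbounded identified sets that arise with two periods, or derived rates for continuous covariates.

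\appendix
\section{Proofs}

We use the following classical fact.

\begin{lemma}\label{lem:moment}
If the matrices $(r_{i+j})_{i,j=0}^m$ and $(r_{i+j+1})_{i,j=0}^m$ are positive definite, then $r_0,\ldots,r_{2m+1}$ are the moments of a nonnegative measure on $(0,\infty)$.
\end{lemma}

\begin{proof}
Every such vector is the moment vector of a measure on $[0,\infty)$ (Curto and Fialkow, 1991, Theorem 5.1). It thus lies in the closure of the convex cone of moment vectors of measures on $(0,\infty)$. The hypothesis is an open condition, and a convex set in Euclidean space contains the interior of its closure.
\end{proof}

Throughout, $V:=\exp(\alpha+x_2^\top\gamma)$ and $C:=e^\delta$. Given $\alpha$, the odds of $Y_1=1$ are $V/C$ and the odds of $Y_2=1$ are $VB^{y_1}$. As in DGKR, we absorb the common denominator of the likelihood into the distribution of $V$. This step is reversible. If a measure on $(0,\infty)$ integrates the numerators to $p$, then multiplying it by the denominator gives a probability measure, because the numerators sum to the denominator.

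\begin{proof}[Proof of Theorem \ref{thm:cell}]
Direct multiplication gives
\begin{equation}\label{eq:sum}
e^{g_0+g_1}-1=q_0(1-q_1)(1-e^{-\beta})(e^\beta-e^\lambda).
\end{equation}
Hence (i) implies $\beta<\lambda$, and for $\beta\neq0$ the equalities $g_0=g_1=0$ imply $\beta=\lambda$.

Let $\beta\neq0$. With denominator $(1+V/C)(1+V)(1+BV)$, the cell accepts $\theta$ if and only if the moments of some measure on $(0,\infty)$ satisfy
\[
p_{00}=r_0+Br_1,\quad p_{01}=r_1+Br_2,\quad Cp_{10}=r_1+r_2,\quad Cp_{11}/B=r_2+r_3.
\]
This system has a unique solution, in which
\[
r_1=\frac{BCp_{10}-p_{01}}{B-1},\qquad r_2=\frac{p_{01}-Cp_{10}}{B-1}.
\]
Substitution yields
\begin{align*}
r_0r_2-r_1^2&=p_{00}r_2-p_{01}r_1=p_{01}(p_{00}+p_{01})\frac{1-e^{g_0}}{B-1},\\
r_1r_3-r_2^2&=Cp_{11}r_1/B-Cp_{10}r_2=C^2p_{10}(p_{10}+p_{11})\frac{1-e^{g_1}}{B-1}.
\end{align*}
By the Cauchy--Schwarz inequality, both determinants vanish for a point mass and both are positive for any other nonzero measure on $(0,\infty)$. This proves necessity.

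Conversely, suppose (i) or (ii) holds. Since $h_q(u)$ lies strictly between $0$ and $u$, the inequalities $\beta g_0\leq0$ and $\beta g_1\leq0$ place $\log\rho$ strictly between $\delta$ and $\delta+\beta$. Thus $r_1,r_2>0$. The determinants are nonnegative, so $r_0,r_3>0$ as well. In case (i), Lemma \ref{lem:moment} applies. In case (ii), the $r_j$ form a geometric sequence and are the moments of a point mass.

For $\beta=0$, use the denominator $(1+V/C)(1+V)$. The system becomes $p_{00}=r_0$, $p_{01}=Cp_{10}=r_1$ and $Cp_{11}=r_2$. It requires $C=\rho$, which is $g_0=g_1=0$, and $r_0r_2\geq r_1^2$, which is $\lambda\geq0$. These conditions suffice: use a point mass if $\lambda=0$, and otherwise apply Lemma \ref{lem:moment} with $r_3$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
(i) The set $\mathcal C(P)$ is closed and contains $\Theta_I^+(P)$. Both claims follow if, for $\theta^*\in\Theta_I^+(P)$ and $\theta\in\mathcal C(P)$, the open segment between them lies in $\Theta_I^+(P)$. Fix a cell that accepts $\theta^*$ and has $g_0,g_1\leq0$ at $\theta$. Almost every cell does.

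If $\beta\neq\beta^*$, each $g_j$ is strictly convex along the segment. It is therefore negative on the open segment, where the lag coefficient is positive, and Theorem \ref{thm:cell}(i) applies. If $\beta=\beta^*$, each $g_j$ is affine along the segment and $g_0+g_1$ is constant. When both are negative at $\theta^*$, they are negative on the open segment. When both vanish at $\theta^*$, they vanish at $\theta$ and hence throughout. In either case the cell accepts the open segment.

(ii) Let $\theta,\theta'\in\Theta_I(P)$ have first coordinates $\beta,\beta'$. In almost every cell $g_j(\theta')\leq0\leq g_j(\theta)$ for $j=0,1$. Strict convexity along the line gives $g_j(\theta+t(\theta-\theta'))>0$ for all $t>0$. These points have negative lag coefficients, so they are accepted, and their lag coefficients fill $(-\infty,\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
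\emph{Step 1: Reductions.} The map $(Y_t,X_t,\alpha)\mapsto(1-Y_t,-X_t,-\alpha-\beta)$ preserves the model and $\theta$. Applying it in the cells with $Y_0=1$, we may take $\delta=z\gamma$, where $z$ is the value of $Z:=(1-2Y_0)(X_2-X_1)$. This variable is bounded and has infinite support. After changing the signs of $X$ and $\gamma$ if necessary, there are disjoint Borel sets $E_1,E_1',E_2,E_2',\ldots\subset(0,\infty)$, each with positive probability under $Z$.

Adding a fixed multiple of $z$ to $\log\rho$ in every cell translates the identified set in the $\gamma$ direction. It therefore suffices to construct probabilities with the required $\BI(P)$. A translation then places $\theta_0$ in $\Theta_I(P)$.

\emph{Step 2: The curve.} Let $\mathcal U:=\{e^{-\beta}:\beta\in K\}$ and $u_0:=\min\mathcal U>1$, and fix $u_1>e^M$. Choose $\nu\in(0,1)$ so close to one that
\begin{equation}\label{eq:nu}
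u_1^\nu-\nu u_1^{\nu-1}(u_1-1)<u_0^\nu.
\end{equation}
Define $G_s(U):=\exp(sU^\nu)$ on $[1,u_1]$ and $F_s(B):=1/G_s(1/B)$ on $[1/u_1,1]$. There is an $\bar s>0$ such that, for $0<s\leq\bar s$,
\begin{align}
s\nu u_1^\nu&<1-\nu,\label{eq:s1}\\
G_s(u_1)-G_s'(u_1)(u_1-1)&<G_s(u_0),\label{eq:s2}\\
(1+s\nu u_1^{\nu+1})\exp(2su_1^\nu)&<u_0.\label{eq:s3}
\end{align}
For \eqref{eq:s2}, both sides equal one at $s=0$, and \eqref{eq:nu} compares their derivatives there. We also have
\[
G_s''=s\nu U^{\nu-2}(s\nu U^\nu+\nu-1)G_s,\qquad F_s''=s\nu B^{-\nu-2}(s\nu B^{-\nu}-\nu-1)F_s.
\]
By \eqref{eq:s1}, for $0<s\leq \bar s$ both functions are increasing and strictly concave, with elasticities below one. Every secant line of either function thus has a positive slope and a positive intercept. It lies strictly below the function between the two points of intersection, and strictly above it outside them.

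Choose $c>0$ with $c|Z|\leq\bar s$, and put $s:=cz$ in each cell. On the curve $\gamma=cU^\nu$ we have $e^\delta=G_s(U)$. By \eqref{eq:L}, a cell accepts all points of the curve over $K$ if
\begin{equation}\label{eq:keep}
F_s(1/U)<L_0(1/U)\quad\text{and}\quad G_s(U)<L_1(U)\qquad\text{for all }U\in\mathcal U.
\end{equation}

\emph{Step 3: The cells.} Let $J_1,J_2,\ldots$ be nondegenerate closed intervals in $(1,u_1)\setminus\mathcal U$ whose interiors cover that set. For fixed $\rho$, note that $L_0\to1/\rho$ as $q_0\to0$ and $L_1(U)\to\rho U$ as $q_1\to1$, uniformly on compact sets. We define four kinds of cells, each satisfying \eqref{eq:keep}.

(a) If $z\in E_i$, let $L_0$ be the secant of $F_s$ over $\{1/U:U\in J_i\}$. This fixes $q_0$ and $\rho=1/L_0(1)$, and gives the first inequality in \eqref{eq:keep}. Since $F_s\leq1$ and $F_s'\leq s\nu u_1^{\nu+1}$, we have $L_0(1)\leq1+s\nu u_1^{\nu+1}$. By \eqref{eq:s3}, $G_s(U)<\rho U$ on $\mathcal U$. The second inequality then holds for $q_1$ close to one.

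(b) If $z\in E_i'$, let $L_1$ be the secant of $G_s$ over $J_i$. This fixes $q_1$ and $\rho=L_1(1)$, and gives the second inequality. With $v:=\max J_i$, concavity and \eqref{eq:s2} imply
\[
\rho\leq G_s(v)-G_s'(v)(v-1)\leq G_s(u_1)-G_s'(u_1)(u_1-1)<G_s(u_0).
\]
Thus $F_s(1/U)<1/\rho$ on $\mathcal U$, and the first inequality holds for $q_0$ close to zero.

(c) If $z=0$, then $F_s=G_s=1$. Fix $u_2\in(\max\mathcal U,u_1)$ and let $L_0(B):=1+\omega(B-1/u_2)$, with $\omega\in(0,1)$ so small that $L_0(1)<u_0$. The first inequality holds, and so does the second for $q_1$ close to one.

(d) In all other cells let $\rho:=u_0^{-1/2}$. Applying \eqref{eq:s3} to $|s|$ gives $\rho<G_s(U)<\rho U$ on $\mathcal U$. Take $q_0$ close to zero and $q_1$ close to one.

Choosing each free $q_0$ or $1-q_1$ as the first term of $1/2,1/3,\ldots$ that works makes $p(w)$ measurable.

\emph{Step 4: The identified set.} By \eqref{eq:keep}, $K\subset\BI(P)$. Suppose $U=e^{-\beta}$ is interior to $J_i$. A cell with $z\in E_i$ accepts $\theta$ only if $e^{-z\gamma}\leq L_0(B)<F_{cz}(B)$, which forces $\gamma>cU^\nu$. A cell with $z\in E_i'$ accepts it only if $e^{z\gamma}\leq L_1(U)<G_{cz}(U)$, which forces $\gamma<cU^\nu$. Both sets of cells have positive probability, so $\BI(P)\cap(-\log u_1,0)=K$.

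In particular, some values below $\min K$ are excluded. Theorem \ref{thm:convex}(ii) then excludes every $\beta\geq0$, which proves the first claim. Finally, cells with $z=0$ reject every $\beta$ with $e^{-\beta}>u_2$, since $L_0(B)<1$ there. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
By Theorem \ref{thm:convex}(ii), a bounded $\BI(P)$ lies in one of $(-\infty,0)$, $\{0\}$ and $(0,\infty)$. In the last case it is an interval, by Theorem \ref{thm:convex}(i).

Conversely, Theorem \ref{thm:universal} covers the negative sets. For the others take $Y_0=0$ and $X_1=X_2$, so that $\delta=0$. A cell with $\rho=1$ and $q_0=q_1$ accepts exactly $\beta=0$. Given $0<a\leq b$, choose $0<a_i<a$ and $b_i>b$ with $a_i\to a$ and $b_i\to b$. Use countably many cells, and in cell $i$ choose $(\rho,q_0,q_1)$ so that
\[
\log\rho=h_{q_0}(b_i)=-h_{q_1}(-a_i)=a_i/2.
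\]
This is possible because $h_q(u)$ runs continuously from $0$ to $u$ as $q$ runs from $0$ to $1$. Cell $i$ accepts exactly $\beta\in(a_i,b_i)$, and these intervals intersect in $[a,b]$.
\end{proof}

For $T=3$, let $\tau:=(x_3-x_2)^\top\gamma$ and $D:=e^\tau$. The odds of $Y_3=1$ are $DVB^{y_2}$, and acceptance depends on $\theta$ only through $(\beta,\delta,\tau)$. Use the denominator $(1+V/C)(1+V)(1+BV)(1+DV)(1+BDV)$. Then $p$ accepts $(\beta,\delta,\tau)$ if and only if
\begin{equation}\label{eq:cone}
\tilde p_y:=C^{y_1}p_y=\int\varphi_y\,d\mu\quad\text{for all }y
\end{equation}
for some nonnegative measure $\mu$ on $(0,\infty)$, where
\begin{align*}
\varphi_{000}&=(1+BV)(1+BDV),&\varphi_{001}&=DV\varphi_{000},\\
\varphi_{010}&=V(1+BV)(1+DV),&\varphi_{011}&=BDV\varphi_{010},\\
\varphi_{100}&=V(1+V)(1+BDV),&\varphi_{101}&=DV\varphi_{100},\\
\varphi_{110}&=BV^2(1+V)(1+DV),&\varphi_{111}&=BDV\varphi_{110}.
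\end{align*}
Two linear identities among these polynomials give the moment equalities of Kitazawa (2022) and Honor\'e and Weidner (2025):
\begin{align}
\tilde p_{010}+\tilde p_{011}/(BD)&=\tilde p_{100}+\tilde p_{101}+(1-D)\tilde p_{110},\label{eq:a}\\
D\tilde p_{100}+B\tilde p_{101}&=\tilde p_{010}+\tilde p_{011}+(1-1/D)\tilde p_{001}.\label{eq:b}
\end{align}

\begin{lemma}\label{lem:two}
Let $T=3$.
\begin{enumerate}
\item At each $\beta$, a cell accepts at most two pairs $(\delta,\tau)$.
\item For each $\beta_0\neq0$ there are an integer $N\neq0$, a number $\eta>0$, and positive probability vectors $\pi^0,\pi^1$ with the following property. For any $v\in\R^d$, a cell with $(x_1,x_2,x_3)=(0,v,(N+1)v)$ and $p=\pi^{y_0}$ accepts $(\beta_0,\gamma)$ if and only if $v^\top\gamma\in\{-\eta,\eta\}$. If $e^{\beta_0/2}$ is rational, then $e^\eta$, $\pi^0$ and $\pi^1$ can be taken rational.
\end{enumerate}
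\end{lemma}

\begin{proof}
(i) Multiplying \eqref{eq:a} by \eqref{eq:b} cancels $C$:
\[
\Big(p_{010}+\frac{p_{011}}{BD}\Big)(Dp_{100}+Bp_{101})=\big(p_{100}+p_{101}+(1-D)p_{110}\big)\big(p_{010}+p_{011}+(1-1/D)p_{001}\big).
\]
After multiplication by $D$, this is a quadratic equation in $D$ with leading coefficient $p_{010}p_{100}+p_{110}(p_{001}+p_{010}+p_{011})>0$. Each root determines $C$ through \eqref{eq:b}.

(ii) \emph{Step 1: A symmetric solution of the equalities.} Put $k:=e^{\beta_0/2}$, $B=k^2$, $C=e^\eta/k$ and $\tau=N\eta$. Consider the unnormalized vector
\[
p_{001}=p_{110}=a,\quad p_{010}=p_{101}=1,\quad p_{011}=p_{100}=b,\quad p_{000}=p_{111}=E.
\]
Equations \eqref{eq:a} and \eqref{eq:b} become
\begin{equation}\label{eq:sym}
(D-1)a=1+b-\frac1C-\frac{b}{BCD}=D\big(CDb+BC-1-b\big).
\end{equation}
For small $\eta>0$, the second equality is solved by
\[
b=\frac{k\cosh(\eta+\tau/2)-\cosh(\tau/2)}{\cosh(\tau/2)-k^{-1}\cosh(\eta+3\tau/2)}=k+O(\eta^2).
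\]
The middle expression in \eqref{eq:sym} is then $(k+1+N)\eta+O(\eta^2)$. The first equality defines $a$, and $a\to a_0:=1+(k+1)/N$ as $\eta\to0$.

\emph{Step 2: The Hankel conditions.} The six polynomials $\varphi_y$ with $y\neq000,111$ lie in the span of $V,\ldots,V^4$. At $D=1$ they span it. Indeed, in a linear relation among $\varphi_{001},\varphi_{110},\varphi_{010},\varphi_{101}$, evaluation at $V=-1$ and $V=-1/B$ eliminates the first two, and the last two have different degrees. The equations \eqref{eq:a} and \eqref{eq:b} are also linearly independent at $D=1$, because $B\neq1$. Both facts persist near $D=1$.

Hence, for small $\eta$, the six corresponding equations in \eqref{eq:cone} have a unique solution $(r_1,\ldots,r_4)$ for the moments of $\mu$. As $\eta\to0$ it converges to the solution for $D=1$ and
\[
(\tilde p_{001},\tilde p_{010},\tilde p_{011},\tilde p_{100},\tilde p_{101},\tilde p_{110})=(a_0,1,k,1,1/k,a_0/k).
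\]
Substitution shows that this limit is $(\psi,\ \chi/k,\ \chi/k^2,\ \psi/k^3)$, where
\[
\chi:=\frac{1}{N(k-1/k)},\qquad\psi:=1-(k+1+1/k)\chi.
\]
Fix $N$ with the sign of $\beta_0$ and with $|N|$ so large that $\psi>\chi>0$ and $a_0>0$. Then fix $\eta$ so small that $a,b,r_1,\ldots,r_4$ are positive, $r_1r_3>r_2^2$, and $r_2r_4>r_3^2$.

The equations for $000$ and $111$ determine $r_0$ and $r_5$, and both tend to infinity with $E$. For a large integer $E$, both $3\times3$ Hankel matrices are therefore positive definite. By Lemma \ref{lem:moment}, the normalized vector $p$ accepts $(\beta_0,-\beta_0/2+\eta,N\eta)$.

\emph{Step 3: The mirror image.} Exchanging zeros and ones in $(Y_1,Y_2,Y_3)$ and replacing $V$ by $1/(BV)$ turns the model at $(\beta,\delta,\tau)$ into the model at $(\beta,-\beta-\delta,-\tau)$. Our $p$ is invariant under this exchange, so it also accepts $(\beta_0,-\beta_0/2-\eta,-N\eta)$. By (i), it accepts no third pair at $\beta_0$.

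Finally, by \eqref{eq:cone}, multiplying $p_y$ by $e^{-ty_1}$ and renormalizing adds $t$ to every accepted $\delta$. Let $\pi^{y_0}$ be the result for $t=\beta_0/2-\beta_0y_0$. At $\beta_0$ it accepts exactly $(\delta+\beta_0y_0,\tau)=\pm(\eta,N\eta)$. In the stated cell $(\delta+\beta_0y_0,\tau)=(v^\top\gamma,Nv^\top\gamma)$, which proves the claim. If $k$ is rational, choose $e^\eta$ rational. Then \eqref{eq:sym} has rational coefficients, and all the probabilities are rational.
\end{proof}

We say that a covariate path \emph{imposes} $v^\top\gamma\in\{-\eta,\eta\}$ if it is the path in Lemma \ref{lem:two}(ii), taken with both initial conditions. We also use paths $(0,v,v)$, with probabilities generated by the model at $V=1$. For these $D=1$, so \eqref{eq:cone} gives the ratios of Honor\'e and Kyriazidou (2000), $p_{010}/p_{100}=C$ and $p_{011}/p_{101}=BC$. Such a path accepts exactly the $\theta$ at which $\beta$ and $v^\top\gamma$ equal their generating values. We say that it \emph{pins} these values.

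\begin{proof}[Proof of Theorem \ref{thm:cube}]
(i) Take any finite set of values $\gamma$ with $(\beta,\gamma)\in\Theta_I(P)$. Almost every cell accepts all of them. Among such cells, choose at most $d$ whose vectors $x_2-x_1$ and $x_3-x_2$ span $\R^d$. The pairs $(\delta,\tau)$ in these cells determine $\gamma$, and by Lemma \ref{lem:two}(i) each pair takes at most two values.

(ii) Let the path $(0,0,0)$ pin $\beta=\beta_0$, and for each $j$ let one path impose $\gamma_j\in\{-\eta,\eta\}$.
\end{proof}

The upper bound in Theorem \ref{thm:rate} rests on the following error bound.

\begin{lemma}\label{lem:error}
Fix a finite support as in Section \ref{sec:est}. Let $\Gamma=\max_{w,j}g_j$ be formed from any $\rho(w)>0$ and $q_0(w),q_1(w)\in[\varepsilon,1-\varepsilon]$, and put $\mathcal C_t:=\{\theta:\beta\geq0,\ \Gamma(\theta)\leq t\}$. These sets are compact. There is a constant $H$, depending only on the support and $\varepsilon$, such that if $t,\zeta\in[0,1]$ and $\mathcal C_t\neq\emptyset$, then every point of $\mathcal C_{t+\zeta}$ is within $H\sqrt\zeta$ of $\mathcal C_t$.
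\end{lemma}

\begin{proof}
Since $g_0+g_1\geq\beta+2\log\varepsilon$, we have $\beta\leq2t-2\log\varepsilon$ on $\mathcal C_t$. The two constraints in each cell then bound $\delta$, and the spanning condition bounds $\gamma$. This gives compactness. Choose $c>0$ with $h_q''(u)\geq2c$ for $q\in[\varepsilon,1-\varepsilon]$ and $|u|\leq4-2\log\varepsilon$.

Let $\theta=(\beta,\gamma)\in\mathcal C_{t+\zeta}$, let $\beta^*$ be the first coordinate of some point of $\mathcal C_t$, and put $\Delta:=|\beta-\beta^*|$. Each $g_j$ is $2$-Lipschitz in $\beta$, so $\Gamma(\beta^*,\gamma)\leq t+\zeta+2\Delta$.

At $\beta^*$, the constraints form a feasible linear system in $\gamma$ whose matrix depends only on the support. Hoffman's (1952) theorem bounds the distance to the solution set of a feasible linear system by the largest violation times a constant depending only on the matrix. Hence there is a $\theta^*=(\beta^*,\gamma^*)\in\mathcal C_t$ with $\|\theta-\theta^*\|\leq H_1(\zeta+\Delta)$, where $H_1$ depends only on the support.

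If $c\Delta^2\leq\zeta$, this distance is at most $H_1(\zeta+\sqrt{\zeta/c})$. Otherwise let $\omega:=\zeta/(c\Delta^2)<1$. Strong convexity in $\beta$ gives
\[
\Gamma\big((1-\omega)\theta+\omega\theta^*\big)\leq t+(1-\omega)\zeta-c\omega(1-\omega)\Delta^2=t.
\]
This point lies in $\mathcal C_t$, and its distance from $\theta$ is at most $\omega H_1(\zeta+\Delta)\leq H_1(\zeta+\sqrt{\zeta/c})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(i) For all $u$,
\[
|h_q(u)-h_{q'}(u)|\leq\max\Big\{\Big|\log\frac q{q'}\Big|,\ \Big|\log\frac{1-q}{1-q'}\Big|\Big\}.
\]
Thus $e_n:=\sup_\theta|\hat\Gamma_n(\theta)-\Gamma_P(\theta)|=O_P(n^{-1/2})$, uniformly over $\mathcal P^+$. With probability tending to one uniformly, all frequencies are at least $\varepsilon/2$ and $e_n\leq1/2$. We work on this event.

Since $\mathcal C(P)\neq\emptyset$, we have $0\leq\hat t_n\leq e_n$. The set $\hat\Theta_n$ is nonempty by compactness of the level sets. Moreover, $\Gamma_P\leq2e_n$ on $\hat\Theta_n$, and $\hat\Gamma_n\leq\hat t_n+e_n$ on $\mathcal C(P)$. Apply Lemma \ref{lem:error}, with $\varepsilon/2$ in place of $\varepsilon$, to $\Gamma_P$ at $t=0$ and to $\hat\Gamma_n$ at $t=\hat t_n$. This gives $d_H(\hat\Theta_n,\mathcal C(P))\leq H\sqrt{2e_n}$. By Theorem \ref{thm:convex}(i), $\mathcal C(P)$ is the closure of $\Theta_I^+(P)$.

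(ii) We use Le Cam's two-point argument. For $0<r<\log4$, let $P^r$ have probabilities $(p_{00},p_{01},p_{10},p_{11})$ proportional to $(4\rho,\rho,1,4)$ in two equally likely cohorts, with
\[
\rho=1\text{ in cohort 1},\qquad\rho=R:=\frac{25}{16\cosh^2(r/2)}>1\text{ in cohort 2}.
\]
For $\beta\geq0$, a cohort requires $\rho(1+4/B)/5<e^\gamma<5\rho/(4+B)$, with the interval replaced by a point at $B=1$ and $B=16$. The two requirements are compatible if and only if $R(B+4)^2<25B$. Since $(B+4)^2/B=16\cosh^2((\beta-\log4)/2)$, the projection of $\Theta_I^+(P^r)$ on $\beta$ is $(\log4-r,\log4+r)$. Also $P^r\in\mathcal P^+$.

The targets under $P^r$ and $P^{3r}$ are at Hausdorff distance at least $2r$. The probabilities differ by $O(r^2)$ and are bounded below, so the Kullback--Leibler divergence between the two sampling distributions is $O(nr^4)$. Take $r=cn^{-1/4}$ with $c$ small. By Pinsker's inequality, their total variation distance is at most $1/2$. No set is at distance less than $r$ from both targets, so the two error probabilities sum to at least $1/2$.

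(iii) The distributions $P_u$ of Example \ref{ex:two} belong to $\mathcal P^-$. By \eqref{eq:ex}, $\Theta_I^-(P_u)$ contains a point with $\beta=-\log2$ when $u>2$, whereas $\beta<-\log8$ throughout $\Theta_I^-(P_2)$. The two targets are at distance at least $\log4$. For fixed $n$, the total variation distance between the sampling distributions tends to zero as $u\downarrow2$. The sum of the two error probabilities therefore has lower limit at least one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Take $N,\eta,\pi^0,\pi^1$ from Lemma \ref{lem:two}(ii), in their rational form. Let $\Phi$ be a CNF formula. By repeating literals, assume each clause has at least three.

Write $\xi:=\gamma/\eta$. Give $\xi$ one coordinate for each variable of $\Phi$, $j-2$ auxiliary coordinates for each clause with $j$ literals, and a last coordinate $\xi_d$. Let one path pin $\beta=\beta_0$ and $\xi_d=1$, and let further paths impose $\xi_i\in\{-1,1\}$ for $i<d$. Read $1$ as true, so that each literal is of the form $\pm\xi_i$.

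For $\ell,\ell',\sigma\in\{-1,1\}$ and $\xi_d=1$, checking cases gives
\begin{align*}
2\sigma-\ell-\ell'-\xi_d\in\{-1,1\}&\iff\sigma=\max\{\ell,\ell'\},\\
\ell+\ell'-\xi_d\in\{-1,1\}&\iff\max\{\ell,\ell'\}=1.
\end{align*}
Each left side is imposed by one path, with an integer vector $v$ whose entries are at most $2$ in absolute value. In a clause with $j$ literals, use the first relation $j-2$ times, each time replacing two literals by an auxiliary coordinate. Impose the second relation on the two that remain.

Let $P_\Phi$ make $W$ uniform on the resulting distinct cells. There are at most $3d$ paths, the covariates are bounded by $\bar x:=2(|N|+1)$, and only four conditional probability vectors occur. These are rational and do not depend on $\Phi$, and we take them as $\Pi$. The table of $P_\Phi$ can be computed in polynomial time without solving $\Phi$. By construction, $\Theta_I(P_\Phi)$ is in bijection with the satisfying assignments of $\Phi$, which are read off from the signs of $\gamma$. In particular, $P_\Phi\in\mathcal H$ whenever $\Phi$ is satisfiable.

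(i) Let $\Psi$ be a 3-CNF formula with $m_1$ variables and $m_2$ clauses. Form $\Phi$ by introducing a new variable, assigned to coordinate $1$, and adding its negation to every clause. Then $\Phi$ is satisfiable, and the new variable can be true if and only if $\Psi$ is satisfiable. The sharp upper bound on $\gamma_1$ thus equals $\eta$ if $\Psi$ is satisfiable and $-\eta$ otherwise. Since $d=m_1+2m_2+2$, both claims follow.

(ii) Suppose such an algorithm exists, and let $\Phi$ have exactly one solution. Then $P_\Phi\in\mathcal H$ and its identified set is a single point. Polynomially many draws from $P_\Phi$ can be simulated in polynomial time, up to total variation error $1/6$. Run the algorithm on these draws. With probability at least $1/2$, the signs of $\hat\gamma$ give the solution of $\Phi$. By the theorem of Valiant and Vazirani (1986), $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

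\end{document}
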